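# Stability and lack of bias for a distributed particle filter without exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ independent bootstrap particle filters of $M$ particles each, with $M$ fixed and $m\to\infty$. Heine and Whiteley showed that such filters can fail to converge time-uniformly at rate $m^{-1/2}$, even if particles are exchanged around a ring. We show that the particles can be left as they are, and only their weights changed. The method requires a known splitting of the signal kernel whose regenerations can be marked, for example by evaluating the transition density. Particles which regenerate together average their weights. The likelihood estimate remains unbiased, and the averaging can be done where the output is collected, so that the filters receive nothing but the observations.

Under strong mixing conditions, and for $M$ above an explicit constant, the error is $O((Mm)^{-1/2})$ uniformly in time, and the relative variance of the likelihood estimate after $n$ steps is at most $(1+C/(Mm))^n-1$. We also treat signals on $\mathbb R^d$ with a continuous positive transition density and a strong drift condition, for stationary ergodic observations with logarithmic moment conditions. This covers the stochastic volatility model. There the rate $m^{-1/2}$ holds with constants that are tight over time, either for large fixed $M$ or, with a fine enough splitting, for every $M$.

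*Keywords:* hidden Markov model, particle filter, distributed computation, regeneration, time-uniform convergence

## 1. Introduction

Particle filters [9] approximate the filtering distributions of a hidden Markov model (HMM) by weighted samples. Under mixing conditions, a filter with $N$ particles has error $O(N^{-1/2})$ uniformly in time [6]. Its likelihood estimate is unbiased, as particle Markov chain Monte Carlo requires [1], and has relative variance $O(n/N)$ over $n\le N$ steps [3]. Both error bounds rest on resampling, in which all the particles interact. This interaction is the main obstacle to spreading the algorithm over many processors.

Heine and Whiteley [10] examined the regime which describes a growing computer: $m$ processors hold $M$ particles each, $M$ is fixed and $m\to\infty$. They considered independent bootstrap particle filters (IBPF) and the local exchange particle filter of Bolić et al. [2]. For both algorithms, they found strongly mixing models in which the asymptotic variance grows exponentially, so that time-uniform convergence at rate $m^{-1/2}$ fails. They ended by suggesting two remedies, each with a price. Adaptive interaction may sacrifice communication efficiency, while regulating the weights would introduce bias.

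Most positive results for distributed filters rely on moving particles between processors. Examples are adaptive control of the effective sample size [22], resampling of whole groups [19], butterfly interactions [11], and interaction matrices with a large spectral gap [17]. The result of [14] also assumes that the weights stay balanced. Without communication, one can average independent filters with equal weights, but the mean square error bound is then of order $(Mm)^{-1}+M^{-2}$, which gives the Monte Carlo rate only when $M$ is at least of order $m$ [5]. Restricting the weights to a window of fixed length [18, 24] trades bias against variance.

The purpose of this paper is to show that, when a splitting of the signal kernel is available, the weights of the IBPF can be regulated *without bias and without moving any particle*, in a way which restores the time-uniform Monte Carlo rate at fixed $M$.

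Section 2 describes the algorithm. Section 3 states the two main results and reduces their error bounds to a common criterion. Theorem 1, proved in Section 4, works under the mixing condition used in [10]. For $M$ above an explicit constant, it recovers both error bounds of the centralized filter. It also shows that the asymptotic variance can be kept within $O(M^{-1/2})$ above the centralized one, uniformly in time. Theorem 2, proved in Section 5, concerns non-compact state spaces and random observations. Section 6 treats the two models considered in [10] and discusses limitations.

Several ingredients are borrowed. Splitting is due to Nummelin [16], and marking regenerations after the transition has been simulated is the device of Mykland, Tierney and Yu [15]. The closest idea we know is the weight harmonization of Corenflos and Dau [4], where pairs of coupled Markov chains average their weights on meeting, in order to diagnose convergence to a fixed target. Weights are also marginalized, at quadratic cost, in [13], and on finite state spaces in [23]. In our setting the groups are not coupled, and each observation creates new variability in the weights. Resampling within groups slows this growth, so that even rare regenerations suffice.

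For centralized filters on non-compact spaces, bounded or tight asymptotic variances are obtained in [21, 8]. Recent non-asymptotic bounds cover time-homogeneous models [20] and, up to logarithmic factors, observation sequences which satisfy a compatibility condition [7]. Our use of weighted norms follows this literature.

### Notation

We write $[m]=\{1,\dots,m\}$, $\mu(\varphi)=\int\varphi\,d\mu$ and $\mathrm{osc}(\varphi)=\sup_{x,y}|\varphi(x)-\varphi(y)|$. The supremum norm of a function is $\|\cdot\|_\infty$ and the $L_q$ norm of a random variable is $\|\cdot\|_q$. Indicators are written $\mathbb I[\cdot]$. Empty products of numbers or kernels are the identity. Constants $C<\infty$ and $c>0$ may change from line to line.

## 2. Filtering framework and the pooled IBPF

The signal is a Markov chain on a Polish space $\mathbb X$, with initial law $\pi_0$ and kernel $f$. Given observations $(y_n)_{n\ge0}$, let $g_n(x)=g(x,y_n)$ be the likelihood functions. The following holds throughout.

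**Assumption 1.** Each $g_n$ is bounded and strictly positive.

Set $Q_n(x,dx')=g_{n-1}(x)f(x,dx')$ and $Q_{p,n}=Q_{p+1}\cdots Q_n$, and define
$$\gamma_n=\pi_0Q_{0,n},\qquad \pi_n=\frac{\gamma_n}{\gamma_n(1)},\qquad \bar g_{p,n}=\prod_{u=p}^{n-1}\|g_u\|_\infty .$$
Thus $\pi_n$ is the prediction filter and $\gamma_n(1)$ is the likelihood of $y_0,\dots,y_{n-1}$.

A *splitting* is a decomposition
$$f(x,\cdot)=R(x,\cdot)+\sum_{j=1}^r s_j(x)\,\nu_j ,$$
where $R$ is a non-negative kernel, the $s_j$ are non-negative functions and the $\nu_j$ are probability measures. The main case is $r=1$. Let $\rho_0,\dots,\rho_r$ be non-negative measurable functions with sum one such that
$$R(x,dx')=\rho_0(x,x')f(x,dx'),\qquad s_j(x)\nu_j(dx')=\rho_j(x,x')f(x,dx').$$
We put $S_n(x,dx')=g_{n-1}(x)R(x,dx')$ and $S_{p,n}=S_{p+1}\cdots S_n$.

The $N=Mm$ particles are divided into groups $G_1,\dots,G_m$ of size $M$, with empirical measures $\mu^k_n=M^{-1}\sum_{i\in G_k}\delta_{\zeta_n^i}$.

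**Algorithm 1 (pooled IBPF).** Sample $\zeta_0^i\sim\pi_0$ independently and set $W_0^i=1$. For $n=1,2,\dots$, perform steps 1–3 independently for each $k\in[m]$ and $i\in G_k$, and then perform step 4.

1. Choose $A_n^i=l\in G_k$ with probability proportional to $g_{n-1}(\zeta^l_{n-1})$, and sample $\zeta_n^i\sim f(\zeta_{n-1}^{A_n^i},\cdot)$.
2. Choose the *mark* $B_n^i=j\in\{0,\dots,r\}$ with probability $\rho_j(\zeta_{n-1}^{A_n^i},\zeta_n^i)$.
3. Set $\widetilde W_n^i=\mu^k_{n-1}(g_{n-1})\,W_{n-1}^{A_n^i}$.
4. If $B_n^i=0$, set $W_n^i=\widetilde W_n^i$. Otherwise let $W_n^i$ be the average of $\widetilde W_n^l$ over all $l\in[N]$ with $B_n^l=B_n^i$.

The outputs are
$$\Gamma_n^N=\frac1N\sum_iW_n^i\delta_{\zeta_n^i},\qquad \pi_n^N=\frac{\Gamma_n^N}{\Gamma_n^N(1)}.$$
Without the averaging in step 4, this is the IBPF of [10]. Steps 1 and 2 never use the weights, so the groups are independent, unmodified bootstrap filters.

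### Pools and communication

A *pool* is a pair $a=(p,j)$ with $p\ge1$ and $j\in[r]$. Its time is $|a|=p$, its law is $\nu_a=\nu_j$, and its members are $I_a=\{i:B_p^i=j\}$. There is also an initial pool, with time $0$, law $\pi_0$ and members $[N]$. Let $N_a=|I_a|$, and let $U_a$ be the common weight of the members at time $|a|$, with $U_a=0$ if there are none.

The *label* $\ell_t^i$ is the last pool visited by the ancestral line of $\zeta_t^i$, up to and including time $t$. The *inherited label* is $\tilde\ell_t^i=\ell_{t-1}^{A_t^i}$. For $i\in G_k$, $p\le t$ and $|a|<|b|$, set
$$L^i_{p,t}=\prod_{u=p}^{t-1}\mu_u^k(g_u),\qquad J_{ab}=\sum_{i\in I_b}\mathbb I[\tilde\ell^i_{|b|}=a]\,L^i_{|a|,|b|},$$
and put $J_{ab}=0$ if $|a|\ge|b|$. Steps 3 and 4 say that
$$W_t^i=U_aL^i_{|a|,t}\ \text{ if }\ell_t^i=a,\qquad\quad N_bU_b=\sum_aU_aJ_{ab}\ \text{ if }|b|\ge1. \tag{1}$$

A particle therefore needs to carry only its label and its factor $L$. At each step, a processor reports its contributions to $N_b$, to $J_{ab}$, and to the sums of $L$ and $L\varphi$ over each label. These are $O(M)$ numbers, and they can be added across processors along any tree. The root computes the $U_b$ and the estimates from (1), and sends nothing back.

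In the settings of our theorems, (C1) below shows that only $O(\log N)$ labels are in use at a given time, with probability $1-O(1/N)$. This bounds both the traffic on each link and the work at the root.

## 3. Main results

### 3.1 Statements

Throughout, $\varphi$ is measurable with $\mathrm{osc}(\varphi)\le1$. Lemma 1 below shows that
$$\mathbb E[\Gamma_n^N(\varphi)]=\gamma_n(\varphi)$$
for every splitting and all $M$, $m$ and $n$.

**Assumption 2.** There are constants $\delta,\epsilon\ge1$ and $s_*,\omega>0$ such that, for all $n,x,y,j$:

- (2.1) $g_n(x)\le\delta g_n(y)$ and $f(x,\cdot)\le\epsilon f(y,\cdot)$;
- (2.2) $s_j(x)\ge s_*$ and $R(x,\cdot)\le e^{-\omega}f(x,\cdot)$.

Condition (2.1) is the one satisfied by the counter-examples of [10]. It always supplies a splitting satisfying (2.2): for any $x_0$, take $r=1$, $\nu_1=f(x_0,\cdot)$, $s_1=1/\epsilon$ and $\omega=\epsilon^{-2}$. We write $\beta=\delta\epsilon$.

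**Theorem 1.** *Let Assumption 2 hold. In the following statements, $C$ and $\theta$ depend only on $\delta,\epsilon,s_*,\omega$ and, in (a), on $q$.*

*(a) If $q\ge2$ and $M\omega\ge8q^2\beta^2$, then for all $m\ge1$,*
$$\sup_{n\ge0}\|\pi_n^N(\varphi)-\pi_n(\varphi)\|_q\le\frac{C}{\sqrt{Mm}}.$$

*(b) If $M\omega\ge32\beta^2$, then for all $m\ge1$ and $n\ge0$,*
$$\mathrm{Var}\left[\frac{\Gamma_n^N(1)}{\gamma_n(1)}\right]\le\Big(1+\frac C{Mm}\Big)^n-1 .$$

*(c) Suppose that $r=1$, $s_1$ is constant and $M\omega\ge288\beta^2$. For each $n$, as $m\to\infty$, $\sqrt N(\pi_n^N(\varphi)-\pi_n(\varphi))$ converges in law to $\mathcal N(0,\sigma_n^2)$, where*
$$\sigma_n^2\le\bar\sigma_n^2+CM^{-1/2}$$
*and $\bar\sigma_n^2$ is the asymptotic variance of the centralized bootstrap filter.*

*(d) There is $\theta>0$ such that $\sup_n\|\pi_n^N(\varphi)-\pi_n(\varphi)\|_1\le CN^{-\theta}$ for all $M,m\ge1$.*

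With the splitting above, $M\ge32\delta^2\epsilon^4$ is thus enough for the Monte Carlo rate in mean square, whatever the number of processors and the time horizon.

For the second theorem, the observations are a random sequence $Y=(Y_n)$, which need not be generated by the model. The symbols $\mathbb P$, $\mathbb E$ and $\|\cdot\|_q$ continue to refer to the algorithm with the observations held fixed. Expectation over $Y$ is written $\mathbf E$.

**Assumption 3.** $\mathbb X=\mathbb R^d$, and:

- (3.1) $f$ has a jointly continuous, strictly positive Lebesgue density $f(x,x')$.
- (3.2) There is a continuous $V\ge1$, tending to infinity at infinity, such that $\pi_0(V)<\infty$ and $f(V)/V$ is bounded and tends to zero at infinity.
- (3.3) $Y$ is stationary and ergodic, $\mathbf E\log^+\|g_0\|_\infty<\infty$, and $\mathbf E\log^-\inf_{|x|\le D}g_0(x)<\infty$ for every $D$.

We call a splitting *simple* if $r=1$ and both $s_1$ and the density of $\nu_1$ are continuous and strictly positive. Under (3.1) a simple splitting exists. Indeed, if $c(D)=1\wedge\min_{|x|,|x'|\le D}f(x,x')$, then $f(x,x')\ge c(|x|)c(|x'|)$.

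A *grid* splitting divides a cube $[-D,D]^d$ into congruent cubes $E_j$. It takes $\nu_j$ uniform on $E_j$ and $s_j(x)=\mathrm{vol}(E_j)\inf_{x'\in E_j}f(x,x')$.

We say that Algorithm 1 is *$(q,\theta)$-stable* if there is a tight sequence $(C_n)_{n\ge0}$ of functions of $Y$ such that, almost surely,
$$\|\pi_n^N(\varphi)-\pi_n(\varphi)\|_q\le C_n\,m^{-\theta}\qquad\text{for all }n,\ m\text{ and }\varphi .$$

**Theorem 2.** *Let Assumption 3 hold, and let $q\ge2$.*

*(a) For every simple splitting there is $M_0$ such that Algorithm 1 is $(q,1/2)$-stable for each fixed $M\ge M_0$.*

*(b) There is a grid splitting for which Algorithm 1 is $(q,1/2)$-stable for each fixed $M\ge1$.*

*(c) For every simple splitting and each fixed $M\ge1$, Algorithm 1 is $(1,\theta)$-stable for some $\theta>0$.*

### 3.2 Martingale structure

Let $\mathcal F_t$ be generated by all the variables up to time $t$. For $t\ge1$, let $\mathcal F_t^-$ be generated by $\mathcal F_{t-1}$, the ancestors and marks at time $t$, and the positions of those particles whose mark is $0$. Let $\mathcal F_0^-$ be trivial. Given $\mathcal F_t^-$, the members of the pools of time $t$ are independent, each with the law of its pool.

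For a bounded function $\chi$, put $\tilde\chi^i=\chi(\zeta_t^i)$ if $B_t^i=0$, and $\tilde\chi^i=\nu_j(\chi)$ if $B_t^i=j\ge1$.

**Lemma 1.** *Let $t\ge1$, and let $(v^i)$ be bounded and $\mathcal F_{t-1}$-measurable. Let $(\tilde v^i)$ and $(\hat v^i)$ be the results of steps 3 and 4 when $(v^i)$ replaces $(W_{t-1}^i)$. Then*
$$\mathbb E\Big[\sum_i\hat v^i\chi(\zeta_t^i)\,\Big|\,\mathcal F_t^-\Big]=\sum_i\tilde v^i\tilde\chi^i,\qquad \mathbb E\Big[\sum_i\tilde v^i\tilde\chi^i\,\Big|\,\mathcal F_{t-1}\Big]=\sum_iv^iQ_t(\chi)(\zeta^i_{t-1}).$$
*In both expectations the summands are conditionally independent. In particular, $\Gamma_n^N$ is unbiased for $\gamma_n$.*

*Proof.* The weights $\hat v^i$ are $\mathcal F_t^-$-measurable, and step 4 preserves the total weight of each pool. This gives the first identity.

Given that the parent of particle $i$ is at $x$, the mean of $\tilde\chi^i$ is $R(\chi)(x)+\sum_js_j(x)\nu_j(\chi)=f(\chi)(x)$. Averaging over the parent shows that, for $i\in G_k$,
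$$\mathbb E[\tilde v^i\tilde\chi^i\mid\mathcal F_{t-1}]=\frac1M\sum_{l\in G_k}v^lg_{t-1}(\zeta^l_{t-1})f(\chi)(\zeta^l_{t-1}).$$
Summing over $i$ gives the second identity. Independence holds by construction, and unbiasedness follows by iteration. ∎

Fix $n$, and put $\bar\varphi=\varphi-\pi_n(\varphi)$ and $\psi_t=Q_{t,n}(\bar\varphi)$. From now on, all pools have time at most $n$. For a pool $a$ of time $p$, and $p\le t\le n$, define
$$T_{a,t}=\sum_i\mathbb I[\ell_t^i=a]L^i_{p,t}\psi_t(\zeta_t^i),\qquad \Xi_a=T_{a,n}+\sum_bJ_{ab}\,\nu_b(\psi_{|b|})-N_a\nu_a(\psi_p).$$
These variables do not involve the weights $U$. Hence $\Xi_a$ is a sum of $m$ i.i.d. contributions, one from each group.

**Lemma 2.** *Let $\mathcal W=\{a:|a|>p_0\}$ for an integer $p_0$. If all labels at time $n$ belong to $\mathcal W$, then*
$$N\Gamma_n^N(\bar\varphi)=\sum_{a\in\mathcal W}U_a\Xi_a+\sum_{b\in\mathcal W}\nu_b(\psi_{|b|})\sum_{a\notin\mathcal W}U_aJ_{ab}.$$
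*In particular, $N\Gamma_n^N(\bar\varphi)=\sum_aU_a\Xi_a$.*

*Proof.* By (1), $N\Gamma_n^N(\bar\varphi)=\sum_{a\in\mathcal W}U_aT_{a,n}$. Substitute the definition of $\Xi_a$ and use the second identity in (1). That identity is not needed for the initial pool, because $\pi_0(\psi_0)=\gamma_n(\bar\varphi)=0$. ∎

We can also write $\Xi_a=\sum_{t=p}^n\Delta_{a,t}$, where
$$\Delta_{a,p}=\sum_{i\in I_a}\big(\psi_p(\zeta_p^i)-\nu_a(\psi_p)\big),\qquad \Delta_{a,t}=\sum_i\mathbb I[\tilde\ell_t^i=a]L^i_{p,t}\tilde\psi_t^i-T_{a,t-1}\quad(t>p). \tag{2}$$
Indeed, the last sum equals $T_{a,t}+\sum_{|b|=t}J_{ab}\nu_b(\psi_t)$. The variable $\Delta_{a,p}$ is centred given $\mathcal F_p^-$. By Lemma 1, $\Delta_{a,t}$ is centred given $\mathcal F_{t-1}$ for $t>p$.

Write $\mu_t$ and $L_{p,t}$ for the quantities belonging to group 1. Let $F_{p,t}$ be the fraction of its particles at time $t$ whose ancestors at times $p+1,\dots,t-1$ all have mark $0$, so that $F_{p,t}=1$ for $t\le p+1$. Set
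$$H_{p,t}(q)=\mathbb E[F_{p,t}L_{p,t}^q].$$
The calculation in Lemma 1, with the particles of non-zero mark discarded, gives
$$\mathbb E[F_{p,t}L_{p,t}\mid\mathcal F_p]=\mu_pS_{p,t-1}(g_{t-1}),\qquad t>p. \tag{3}$$
Moreover,
$$H_{p,t}(q)\le\bar g_{p,t}^{\,q-1}H_{p,t}(1)\quad(q\ge1),\qquad H_{p,t}(q)^2\le H_{p,t}(1)\,\mathbb E[L_{p,t}^{2q-1}]\quad(q\ge0). \tag{4}$$
The second bound follows from Cauchy–Schwarz and $F_{p,t}\le1$. It also holds conditionally on $\mathcal F_p$.

**Lemma 3.** *Let $p=|a|$. Put $\bar\psi_t=\max_{|b|=t}|\nu_b(\psi_t)|$ for $t<n$, $\bar\psi_n=1$, and $\theta_q=\min\{1/2,1-1/q\}$. Then*
$$\|\Xi_a\|_q\le C_q\,Nm^{-\theta_q}\sum_{t=p}^n\bar\psi_t\,H_{p,t}(q)^{1/q},\qquad q>1, \tag{5}$$
$$\|\Xi_a\|_q\le C_q\sqrt N\sum_{t=p}^n\|\psi_t\|_\infty H_{p,t}(q)^{1/q},\qquad q\ge2. \tag{6}$$

*Proof.* The contribution of group 1 to $\Xi_a$ is centred, and its absolute value is at most $2M\sum_t\bar\psi_tF_{p,t}L_{p,t}$. The von Bahr–Esseen inequality for $q\le2$, and the Marcinkiewicz–Zygmund inequality for $q\ge2$, give (5).

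For (6), apply symmetrization and Khintchine's inequality conditionally to each sum in (2). For $t>p$ this gives
$$\|\Delta_{a,t}\|_q\le C_q\|\psi_t\|_\infty\Big\|\sum_i\mathbb I[\tilde\ell^i_t=a](L^i_{p,t})^2\Big\|_{q/2}^{1/2}\le C_q\|\psi_t\|_\infty\big(N\|F_{p,t}L_{p,t}^2\|_{q/2}\big)^{1/2}.$$
For $t=p$ the bound is $C_q\|\psi_p\|_\infty\sqrt N$. Now use $F_{p,t}^{q/2}\le F_{p,t}$ and sum over $t$. ∎

To use Lemma 2 we must bound $U_a/\Gamma_n^N(1)$. We do this by following the weight which descends from the pool $a$. For $t>p=|a|$, apply steps 3 and 4 from time $p$ onwards, starting with weight one on $I_a$ and zero elsewhere. Let $Z_{a,t}$ be the resulting total weight of the pool $(t,1)$. The steps are linear with non-negative coefficients, so
$$N_{(t,1)}U_{(t,1)}\ge U_aZ_{a,t}. \tag{7}$$

**Lemma 4.** *Let $z_{a,t}=\nu_aQ_{p,t-1}(g_{t-1}s_1)$. For $x>0$,*
$$\mathbb P(Z_{a,t}\le N_az_{a,t}-x)\le\exp\Big(-\frac{x^2}{(t-p)N\bar g_{p,t}^2}\Big).$$

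*Proof.* For $p\le u<t$, integrate $Q_{u,t-1}(g_{t-1}s_1)$ against the auxiliary weights at time $u$. By Lemma 1 this defines a martingale along
$$\mathcal F_p^-\subset\mathcal F_p\subset\dots\subset\mathcal F_{t-1}\subset\mathcal F_t^- ,$$
starting at $N_az_{a,t}$ and closed by $Z_{a,t}$. Each of its $2(t-p)$ increments is the centred sum of $N$ conditionally independent variables in $[0,\bar g_{p,t}]$. Apply Hoeffding's lemma to each increment, and then the exponential Markov inequality. ∎

### 3.3 A criterion for stability

**Proposition 1.** *Let $q\ge1$, $c\in(0,1]$ and $\Lambda\ge1$. There is $\eta>0$, depending only on these numbers, with the following property. Fix $n$, $N$, $K\ge1$ and $\theta\in(0,1/2]$, and put $K_p=Ke^{\eta(n-p)}$. Suppose that for every pool $a$, with $p=|a|$, and all $p<t\le n$:*

- *(C1) $\mathbb P(N_a<cN)\le Ke^{-cN}$ and $\mathbb P(\min_i|\ell_t^i|\le p)\le KNe^{-c(t-p)}$;*
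- *(C2) $\bar g_{p,t}\le K_pe^{\Lambda(t-p)}$ and $z_{a,t}\ge1/K_p$.*

*Suppose also that for every pool $a$:*

- *(C3) $|\nu_a(\psi_p)|\le K_pe^{-c(n-p)}$ and $\|\Xi_a\|_q\le N^{1-\theta}K_pe^{-c(n-p)}$.*

*Then $\|\pi_n^N(\bar\varphi)\|_q\le CN^{-\theta}$, where $C$ depends only on $q,c,\Lambda,r,K$ and is non-decreasing in $K$.*

*Proof.* Since $|\bar\varphi|\le1$, we may assume $N\ge2$. Set
$$\tau=\frac{q+1}c,\qquad\kappa=\lceil16\tau\Lambda\rceil+2,\qquad\eta=\min\Big\{\frac1{32\tau},\frac c{2\kappa+2}\Big\},$$
$$w=\lceil\tau\log N\rceil,\qquad w'=\Big\lceil\frac{\log N}{8\Lambda}\Big\rceil .$$
Then $2w\le\kappa w'$. Let $\mathcal W=\{a:|a|>n-2w\}$, and let $\Omega_0$ be the event on which:

1. $N_a\ge cN$ for every $a\in\mathcal W$;
2. $Z_{a,t}\ge N_az_{a,t}/2$ whenever $a\in\mathcal W$ and $|a|<t\le n\wedge(|a|+w')$;
3. if $n\ge2w$, all labels at time $n-w$ belong to $\mathcal W$.

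By (C1), the first and third conditions fail with probabilities at most $2wrKe^{-cN}$ and $KN^{-q}$.

For $a\in\mathcal W$ we have $K_p\le CN^{1/16}$. If also $t-p\le w'$, then (C2) gives
$$z_{a,t}/\bar g_{p,t}\ge K_p^{-2}e^{-\Lambda w'}\ge N^{-1/4}/C .$$
Apply Lemma 4 with $x=cNz_{a,t}/2$. The probability that the first condition holds and the second fails is at most $2wrw'\exp(-\sqrt N/(Cw'))$. Altogether, $\mathbb P(\Omega_0^c)\le CN^{-q}$.

We now work on $\Omega_0$. For $a\in\mathcal W$, divide the interval from $p$ to $n$ into at most $\kappa$ steps of length at most $w'$. Apply (7) at each step, with the second condition and (C2). Since $K_t\le K_p$ for $t\ge p$, we obtain
$$N\Gamma_n^N(1)\ge(2K_p)^{-\kappa}N_aU_a .$$

By the third condition, Lemma 2 applies. Its inner sum over $a\notin\mathcal W$ vanishes when $|b|>n-w$, and is always at most $N_bU_b$. Dividing by $N\Gamma_n^N(1)$ gives
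$$|\pi_n^N(\bar\varphi)|\,\mathbb I[\Omega_0]\le\sum_{a\in\mathcal W}(2K_{|a|})^\kappa\Big(\frac{|\Xi_a|}{cN}+\mathbb I[|a|\le n-w]\,|\nu_a(\psi_{|a|})|\Big).$$
By (C3) and $(\kappa+1)\eta\le c/2$, the $L_q$ norm of the right side is at most
$$CN^{-\theta}\sum_{u\ge0}e^{-cu/2}+C\sum_{u\ge w}e^{-cu/2}\le CN^{-\theta}.$$
The complement of $\Omega_0$ contributes at most $C/N$. Finally, the hypotheses weaken as $K$ increases, so the best constant is non-decreasing in $K$. ∎

## 4. Time-uniform convergence under strong mixing

In this section Assumption 2 holds. Rescaling the $g_t$ changes neither $\pi_n^N$ nor $\Gamma_n^N(1)/\gamma_n(1)$, so we assume that $\pi_t(g_t)=1$ for all $t$. Then $\gamma_t=\pi_t$ and $\|g_t\|_\infty\le\delta$.

Put $h_{p,t}=Q_{p,t}(1)$. By (2.1), $h_{p,t}(x)\le\beta h_{p,t}(y)$ for all $x,y$. Since $\pi_p(h_{p,t})=1$, we obtain the first two bounds in
$$\beta^{-1}\le h_{p,t}\le\beta,\qquad z_{a,t}\ge s_*/\beta,\qquad\|\psi_t\|_\infty\le\beta e^{-(n-t)/\epsilon^2}. \tag{8}$$
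The third is the usual forgetting estimate. The Markov kernel $Q_{t,n}/h_{t,n}$ is the composition of the kernels $f(x,dx')h_{u,n}(x')/f(h_{u,n})(x)$, for $t<u\le n$. In each of these, any row dominates $\epsilon^{-2}$ times any other. Hence $\psi_t/h_{t,n}$ has oscillation at most $(1-\epsilon^{-2})^{n-t}$. It also has mean zero under $h_{t,n}\pi_t$, which proves the bound.

**Lemma 5.** *For $\alpha\ge0$ or $\alpha=-1$,*
$$\mathbb E[L_{p,t}^\alpha\mid\mathcal F_p]\le\beta^{|\alpha|}\exp\big(\alpha^2\beta^2(t-p)/M\big). \tag{9}$$
*If $q\ge2$ and $M\omega\ge8q^2\beta^2$, then for $\alpha\in\{0\}\cup[1,q]$,*
$$\mathbb E[F_{p,t}L_{p,t}^\alpha\mid\mathcal F_p]\le Ce^{-\omega(t-p)/4}. \tag{10}$$

*Proof.* Write
$$L_{p,t}=\mu_p(h_{p,t})\prod_{u=p+1}^t\xi_u,\qquad\xi_u=\frac{\mu_{u-1}(g_{u-1})\,\mu_u(h_{u,t})}{\mu_{u-1}(h_{u-1,t})}.$$
Given $\mathcal F_{u-1}$, the variable $\xi_u$ is the average of $M$ i.i.d. variables with mean one and values in $[\beta^{-1},\beta]$.

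For $\alpha\ge0$, the inequality $\xi^\alpha\le e^{\alpha(\xi-1)}$ and Hoeffding's lemma bound the conditional mean of $\xi_u^\alpha$ by $e^{\alpha^2\beta^2/(8M)}$. For $\alpha=-1$, the identity $\xi^{-1}=2-\xi+(\xi-1)^2/\xi$ bounds it by $1+\beta^2/M$. This proves (9).

By (3), (2.2) and (8),
$$\mathbb E[F_{p,t}L_{p,t}\mid\mathcal F_p]\le\beta e^{-\omega(t-p-1)}. \tag{11}$$
Combine this with (9) in the second bound of (4). Since $(2\alpha-1)^2\beta^2/M\le\omega/2$, we obtain (10). ∎

### 4.1 Error bounds

*Proof of Theorem 1(a).* We check the conditions of Proposition 1 with $\theta=1/2$. Given the past, the marks are independent, and each equals a given $j\in[r]$ with probability at least $s_*$. Hence $\mathbb P(N_a<s_*N/2)\le e^{-s_*^2N/2}$. By (10),
$$\mathbb P(\min_i|\ell_t^i|\le p)\le NH_{p,t}(0)\le CNe^{-\omega(t-p)/4}.$$
This proves (C1). Condition (C2) and the first part of (C3) follow from (8) and $\|g_t\|_\infty\le\delta$. Finally, (6), (8) and (10) give
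$$\|\Xi_a\|_q\le C\sqrt N\sum_{t=p}^ne^{-(n-t)/\epsilon^2-\omega(t-p)/(4q)}\le C\sqrt N\,e^{-c(n-p)}.\qquad∎$$

*Proof of Theorem 1(d).* By (a), we may assume $M<32\beta^2/\omega$. At each step, all the particles of a given group have non-zero marks with conditional probability at least $s_*^M$. This gives the second part of (C1).

Choose $q\in(1,2]$ with $(q-1)\log\delta\le\omega/2$. By (4) and (11), $H_{p,t}(q)\le Ce^{-\omega(t-p)/2}$. Then (5) and (8) give (C3) with $\theta=\theta_q$. The remaining conditions hold as in (a). ∎

### 4.2 Variance of the likelihood estimate

*Proof of Theorem 1(b).* Put $v_t=\mathbb E[\Gamma_t^N(1)^2]$ and $e_t=N^{-1}\sum_i\mathbb E[(\widetilde W_t^i)^2]$. Consider the martingale $\Gamma_t^N(h_{t,n})$, with each step divided in two as in Lemma 1. Averaging cannot increase the sum of the squared weights. Conditional independence and (8) therefore give
$$v_n\le1+\frac{\beta^2}N\Big(1+2\sum_{t=1}^ne_t\Big). \tag{12}$$
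If $\tilde\ell_t^i=a$, then $\widetilde W_t^i=U_aL^i_{|a|,t}$. As $U_a$ is $\mathcal F_{|a|}$-measurable, (10) gives
$$e_t\le C\sum_{|a|<t}e^{-\omega(t-|a|)/4}\,\mathbb E[U_a^2]. \tag{13}$$

Let $a=(p,j)$ with $p\ge1$. Condition on $\mathcal F_{p-1}$ and on the ancestors $(A_p^i)$. The weights $\widetilde W_p^i$ are then fixed, and the events $\{i\in I_a\}$ are independent, with probabilities at least $s_*$.

Suppose $N\ge2$ and let $\xi\sim\mathrm{Binomial}(N-2,s_*)$. For any $i,l$, equal or not, the conditional mean of $\mathbb I[i,l\in I_a]/N_a^2$, with $0/0=0$, is at most
$$\mathbb E\Big[\frac1{(1+\xi)^2}\Big]\le\mathbb E\Big[\frac2{(1+\xi)(2+\xi)}\Big]\le\frac2{s_*^2N(N-1)}\le\frac4{s_*^2N^2}.$$
The final bound is trivial when $N=1$. Expanding $U_a^2$ and using $\sum_i\widetilde W_p^i=N\Gamma_p^N(1)$, we get $\mathbb E[U_a^2]\le4s_*^{-2}v_p$. This also holds for the initial pool.

Now (12) and (13) give $v_n\le1+(C/N)\sum_{p<n}v_p$ for $n\ge1$. Since $v_0=1$, induction yields $v_n\le(1+C/N)^n$. ∎

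### 4.3 Central limit theorem

*Proof of Theorem 1(c).* Fix $n$ and $M$. The weights are bounded by $\delta^n$, so (12) shows that $\Gamma_p^N(1)\to1$ in probability for $p\le n$. As $s_1$ is constant, the marks at time $p$ are i.i.d. and independent of $(\widetilde W_p^i)$. Consequently $U_a\to1$ in probability for each pool $a$.

Each $\Xi_a$ is a sum of $m$ bounded, centred, i.i.d. variables. Lemma 2, the classical central limit theorem and Slutsky's lemma now give asymptotic normality, with the possibly zero variance
$$\sigma_n^2=N^{-1}\mathbb E\Big[\Big(\sum_a\Xi_a\Big)^2\Big]=N^{-1}\sum_{t=0}^n\mathbb E[\Delta_t^2],\qquad\Delta_t=\sum_{|a|\le t}\Delta_{a,t}. \tag{14}$$
No lower bound on $M$ has been used so far.

For $t\ge1$, put $w_t^i=L^i_{|\tilde\ell_t^i|,t}$. By (2), $\Delta_t$ is obtained by conditionally centring
$$\sum_i\big\{\psi_t(\zeta_t^i)+(w_t^i-1)\tilde\psi_t^i\big\},$$
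whose summands are independent given $\mathcal F_{t-1}$. Hence
$$\sigma_n^2\le\pi_0(\psi_0^2)+\sum_{t=1}^n\big(\|\psi_t(\zeta_t^1)\|_2+\|\psi_t\|_\infty\|w_t^1-1\|_2\big)^2 . \tag{15}$$

We use two standard facts about a single bootstrap filter. First, its asymptotic variance is $\bar\sigma_n^2=\sum_{t=0}^n\pi_t(\psi_t^2)$ [6, Chapter 9]. Second, under (2.1), for all $t$ and bounded $\chi$,
$$\|\mu_t(\chi)-\pi_t(\chi)\|_8\le C\|\chi\|_\infty M^{-1/2}; \tag{16}$$
see [6, Section 7.4.3], or [10, Section 4.1] with $m=1$. In particular,
$$\|\psi_t(\zeta_t^1)\|_2^2\le\pi_t(\psi_t^2)+C\|\psi_t\|_\infty^2M^{-1/2}.$$

Since $L_{p,t}-1=\sum_{u=p}^{t-1}L_{p,u}(\mu_u(g_u)-1)$, Hölder's inequality, (9) and (16) give
$$\|L_{p,t}-1\|_4\le C(t-p)\,e^{8\beta^2(t-p)/M}M^{-1/2}.$$
Using (10) with $\alpha=0$, and $16\beta^2/M\le\omega/18$, we find
$$\|w_t^1-1\|_2^2\le\sum_{p<t}H_{p,t}(0)^{1/2}\|L_{p,t}-1\|_4^2\le\frac CM\sum_{u\ge1}u^2e^{-\omega u/8+\omega u/18}\le\frac CM .$$
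Insert these bounds into (15). The result follows because $\sum_t\|\psi_t\|_\infty^2\le C$, by (8). ∎

## 5. Non-compact state spaces and random observations

In this section Assumption 3 holds. We extend $Y$ to a two-sided sequence and complete its probability space, so that the suprema below are measurable. For a non-negative kernel $P$, put $\|P\|_V=\sup_xP(V)(x)/V(x)$. Let $\varepsilon_D=\sup_{|x|>D}f(V)(x)/V(x)$, which tends to zero as $D\to\infty$.

For simple and grid splittings, the $s_j$ are continuous and strictly positive. Since $s_j(x)\nu_j(V)\le f(V)(x)$, we have $\nu_j(V)<\infty$.

### 5.1 Growth exponents

Let $(x_{p,t})_{p\le t}$ be a family of functions of $Y$ which commutes with the time shift and is subadditive, with $x_{p,p}=0$ and $\mathbf Ex_{0,1}^+<\infty$. By Kingman's theorem [12], $x_{0,b}/b$ converges almost surely to $\inf_b\mathbf Ex_{0,b}/b\in[-\infty,\infty)$. We call this limit the *exponent* of $e^{x_{p,t}}$. Let $\lambda$ be the exponent of $\|Q_{p,t}\|_V$.

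For non-negative families indexed by $0\le p\le t\le n$, write $x\preceq y$ if, for every $\eta>0$, there is a tight sequence $(K^{(n)})$ such that
$$x\le K^{(n)}e^{\eta(n-p)}\,y .$$
The $K^{(n)}$ are functions of $Y$ which do not depend on $m$ or $\varphi$. For a family indexed only by $t$ and $n$, we take $p=t$. Such bounds can be multiplied.

The next four lemmas are proved in the Appendix.

**Lemma 6.** *If the exponent of $e^{x_{p,t}}$ is at most $\chi\in\mathbb R$, then $e^{x_{p,t}}\preceq e^{\chi(t-p)}$. If $(\xi_t)$ is stationary and non-negative, with $\mathbf E\log^+\xi_0<\infty$, then $\xi_t\preceq1$.*

**Lemma 7.** *Let $(s,\nu)$ be a simple splitting. Put $z_{p,p}=1$ and $z_{p,t}=\nu Q_{p,t-1}(g_{t-1}s)$ for $t>p$. Then $\lambda$ is finite, the family $1/z_{p,t}$ is submultiplicative with exponent $-\lambda$, and the exponent of $\|S_{p,t}\|_V$ is strictly less than $\lambda$.*

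For an integer $h\ge1$, the product model $(f^{\otimes h},g_n^{\otimes h})$ satisfies Assumption 3 with $V_h(x_1,\dots,x_h)=\sum_iV(x_i)$. Indeed, for each $\alpha>0$ we have $f(V)\le\alpha V+C_\alpha$, and these inequalities can be added. The splitting $(s^{\otimes h},\nu^{\otimes h})$ is simple, and its $z_{p,t}$ is the $h$th power of the original one. Lemma 7 therefore shows that $\|Q_{p,t}^{\otimes h}\|_{V_h}$ has exponent $h\lambda$.

**Lemma 8.** *For an integer $h\ge1$, let $\Theta_{p,t}$ be the supremum, over the positions of group 1 at time $p$, of*
$$\mathbb E[L_{p,t}^h\,\mu_t(V)\mid\mathcal F_p]/\mu_p(V).$$
*This family is submultiplicative, and its exponent $\lambda(h,M)$ satisfies $\limsup_{M\to\infty}\lambda(h,M)\le h\lambda$.*

**Lemma 9.** *Fix $M$ and a simple or grid splitting. Then $\sup_n\mathbb E[\mu_n(V)]\le C$ and (C1) holds, with constants which do not depend on $Y$ or $m$.*

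### 5.2 Proof of Theorem 2

Multiplying $g$ by $e^{-\lambda}$ changes neither $\pi_n$ nor $\pi_n^N$, so we assume $\lambda=0$. Lemma 9 gives (C1). To check (C2) and (C3), fix an auxiliary simple splitting $(s,\nu)$. We denote its residual kernels by $S^0_{p,t}$, and keep $S_{p,t}$ for the splitting used by the algorithm.

*Step 1: condition (C2).* Put $\Lambda=1\vee\mathbf E\log\|g_0\|_\infty$. By Lemma 6, $\bar g_{p,t}\preceq e^{\Lambda(t-p)}$.

Let $\nu'$ be a fixed probability measure and $s'$ a strictly positive function bounded by one. By (3.3), $\log\nu'(g_0s')$ is integrable. For $t\ge p+2$,
$$\nu'Q_{p,t-1}(g_{t-1}s')\ge\nu'(g_ps)\,z_{p+1,t-1}\,\nu(g_{t-1}s'),$$
and for $t=p+1$ the left side is $\nu'(g_ps')$. Lemmas 6 and 7 thus give
$$1/z_{a,t}\preceq1,\qquad1/\nu'Q_{p,n}(1)\preceq1. \tag{17}$$

*Step 2: forgetting.* Put $u_0=1$ and $\nu^{(0)}=\pi_0$. For $p\ge1$, put $u_p=\gamma_{p-1}(g_{p-1}s)$ and $\nu^{(p)}=\nu$. Decomposing at the last regeneration gives
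$$\gamma_t=\sum_{p=0}^tu_p\,\nu^{(p)}S^0_{p,t},\qquad\gamma_n(1)\ge u_p\,\nu^{(p)}Q_{p,n}(1).$$
By Lemmas 6 and 7 and (17), there is $c>0$ such that, for each $\eta\in(0,c)$,
$$\frac{\gamma_t(V)}{\gamma_n(1)}\le\sum_{p=0}^t\frac{\nu^{(p)}(V)\|S^0_{p,t}\|_V}{\nu^{(p)}Q_{p,n}(1)}\le K^{(n)}\sum_{p=0}^te^{\eta(n-p)-c(t-p)}.$$
Summing the geometric series shows that $\gamma_t(V)/\gamma_n(1)\preceq1$.

Let $S^{(2)}_{t,n}$ be the residual kernels of the two-fold product model, for the splitting $(s^{\otimes2},\nu^{\otimes2})$. Their exponent is negative, by Lemma 7. The operators $Q_u^{\otimes2}$ preserve antisymmetric functions, and $\nu^{\otimes2}$ annihilates them. Hence $Q^{\otimes2}_{t,n}(\Phi)=S^{(2)}_{t,n}(\Phi)$ for $\Phi(x,y)=\varphi(x)-\varphi(y)$. For a pool $b$ of time $t$, it follows that
$$|\nu_b(\psi_t)|=\frac{|(\nu_b\otimes\gamma_t)Q^{\otimes2}_{t,n}(\Phi)|}{\gamma_n(1)}\le C\|S^{(2)}_{t,n}\|_{V_2}\frac{\gamma_t(V)}{\gamma_n(1)}\preceq e^{-c(n-t)}. \tag{18}$$

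*Step 3: moments.* We show that
$$H_{p,t}(q)^{1/q}\preceq e^{-c(t-p)}\quad\text{for some }c>0. \tag{19}$$
In cases (a) and (b) we may assume that $q$ is an integer. In case (c) we shall choose a new value $q>1$.

Let $\lambda_S$ be the exponent of $\|S_{p,t}\|_V$. By (3) and Lemma 9,
$$H_{p,t}(1)\le C\|S_{p,t-1}\|_V\|g_{t-1}\|_\infty\quad(t>p),\qquad\mathbb E[L^h_{p,t}]\le C\,\Theta_{p,t}.$$
By (4) and Lemma 6, either of the following inequalities implies (19):
$$\lambda_S+\lambda(2q-1,M)<0,\qquad\lambda_S+(q-1)\Lambda<0. \tag{20}$$

For a simple splitting, $\lambda_S<0$ by Lemma 7. In case (a), the first inequality therefore holds for all large $M$, by Lemma 8. In case (c), the second holds for $q$ close enough to one.

In case (b), given $D$, uniform continuity lets us choose the grid so fine that $\rho_0(x,x')\le\varepsilon_D$ for $|x|,|x'|\le D$. We bound $R(R(V))\le R(f(V))$ by separating three cases: $|x|>D$; $|x|\le D<|x'|$; and $|x|,|x'|\le D$. Each contributes at most $C\varepsilon_DV(x)$, with $C$ depending only on $\|f\|_V$. Thus $\|S_{0,2}\|_V\le C\varepsilon_D\bar g_{0,2}$, and
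$$\lambda_S\le\Lambda+\tfrac12\log(C\varepsilon_D).$$
For large $D$, the second inequality in (20) holds, whatever the value of $M$.

*Step 4: conclusion.* Insert (18) and (19) into (5). Since $M$ is fixed,
$$\|\Xi_a\|_q\preceq N^{1-\theta_q}e^{-c(n-p)} .$$
Decrease $c$ so that it serves in all the bounds above, and take the corresponding $\eta$ from Proposition 1. Then (C1)–(C3) hold with $K=K^{(n)}$, for a tight sequence which does not depend on $m$ or $\varphi$. The constant in Proposition 1 is a finite, non-decreasing function of $K$, so it too is tight in $n$. This proves $(q,\theta_q)$-stability, and hence all three statements. ∎

## 6. Interpretation of results and discussion

### 6.1 The counter-example of Heine and Whiteley

Consider the model $f(x,\cdot)=\pi_0$ and $g_n=g$, and put $c_g=\pi_0(g^2)/\pi_0(g)^2-1$. For the IBPF, [10] gives the asymptotic variance $\pi_0(\bar\varphi^2)(1+c_g/M)^n$.

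Use the splitting $\nu_1=\pi_0$, $s_1=s\in(0,1)$, and normalize $\pi_0(g)=1$. The marks are then independent of all positions and ancestors. Also $\psi_t=0$ for $t<n$, and $\mathbb E[L_{p,n}^2]=(1+c_g/M)^{n-p}$. The label of a particle at time $n$ has age $u<n$ with probability $s(1-s)^u$, and age $n$ with probability $(1-s)^n$. So (14) becomes
$$\sigma_n^2=\pi_0(\bar\varphi^2)\Big(x^n+s\sum_{u=0}^{n-1}x^u\Big),\qquad x=(1-s)\Big(1+\frac{c_g}M\Big).$$

Letting $s\to0$ recovers the formula of [10]. When $\pi_0(\bar\varphi^2)>0$, the variance is bounded in $n$ exactly when $M>c_g(1-s)/s$. Unbounded asymptotic variance rules out time-uniform convergence at rate $m^{-1/2}$, by Fatou's lemma. A condition linking $M$ to the strength of the splitting, as in Theorem 1(a), therefore cannot be removed.

### 6.2 Stochastic volatility

The second model in [10] is
$$X_{n+1}=\alpha X_n+\sigma\xi_n,\qquad Y_n=b\,e^{X_n/2}\xi_n',$$
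with $|\alpha|<1$, $\sigma,b>0$, Gaussian $\pi_0$ and independent standard normal noises.

Conditions (3.1) and (3.2) hold with $V(x)=e^{|x|}$. We have $\sup_xg(x,y)=(2\pi e)^{-1/2}/|y|$, and $-\log g(x,y)\le C_D(1+y^2)$ for $|x|\le D$. So (3.3) holds for any stationary ergodic data with $\mathbf EY_0^2<\infty$ and $\mathbf E\log^-|Y_0|<\infty$. This includes data from the stationary model.

A simple splitting is
$$\nu_1=\mathcal N(0,\sigma^2/2),\qquad s_1(x)=2^{-1/2}e^{-\alpha^2x^2/\sigma^2},\qquad\rho_1(x,x')=\exp\Big(-\frac{(x'+\alpha x)^2}{2\sigma^2}\Big).$$
Theorem 2(a) then applies, and step 2 costs one coin toss per particle per time step.

### 6.3 Concluding remarks

For the models covered here, the instability of independent particle filters is caused by the way they are weighted. Their particles already support a time-uniform approximation at the Monte Carlo rate and an unbiased likelihood estimate.

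The results have three limitations. First, Algorithm 1 must be able to sample the marks, whereas the bootstrap filter only needs to simulate from $f$. Second, the sums in (1) must be collected for every time step, although this can be done with any delay without holding up the filters. Third, regeneration probabilities typically deteriorate with the dimension of the state, and the required group or grid size grows accordingly. Theorem 2 does not quantify these sizes, and it gives tightness of the error constants without moment bounds. Sharper constants, and good choices of splitting in higher dimensions, remain to be studied.

## Appendix. Auxiliary proofs

*Proof of Lemma 6.* An integrable stationary sequence is almost surely $o(|t|)$ as $t\to-\infty$. With stationarity, this proves the second assertion.

For the first, replace $x_{p,t}$ by $(x_{p,t}-\chi(t-p))^+$. This family is non-negative and subadditive, with limit zero in Kingman's theorem. Given $\eta$, choose $b$ with $\mathbf Ex_{0,b}\le\eta b/2$.

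Let $p\le t\le0$ with $p<0$. For each residue modulo $b$, divide $[p,t]$ into blocks of length $b$ starting at that residue, and at most $2b$ unit steps. Averaging over the residues gives
$$x_{p,t}\le\frac1b\sum_{u=p}^{-1}x_{u,u+b}+2b\max_{p\le u<0}x_{u,u+1}.$$
By Birkhoff's theorem, the right side divided by $|p|$ tends almost surely to $\mathbf Ex_{0,b}/b\le\eta/2$. Hence $\sup_{p\le t\le0}(x_{p,t}-\eta|p|)$ is finite. Its time shifts are identically distributed, and therefore tight. ∎

*Proof of Lemma 7.* Since $Q_t(x,\cdot)\ge g_{t-1}(x)s(x)\nu$, the family $z_{p,t}$ is supermultiplicative. Moreover, $\log z_{0,1}$ is integrable and $z_{0,t}\le\nu(V)\|Q_{0,t}\|_V$. Thus $t^{-1}\log z_{0,t}$ converges to a limit $\lambda_z$ with $-\infty<\lambda_z\le\lambda<\infty$.

Next we bound the exponent $\lambda_S$ of $\|S_{p,t}\|_V$. Let $Q^D_t(x,\cdot)=e^{4\,\mathbb I[|x|>D]}Q_t(x,\cdot)$. Then $\|Q_t^D-Q_t\|_V\le e^4\varepsilon_D\|g_{t-1}\|_\infty$. For each $b$, the exponent of $\|Q^D_{p,t}\|_V$ is therefore at most
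$$b^{-1}\mathbf E\log\big(\|Q_{0,b}\|_V+C_b\varepsilon_D\bar g_{0,b}\big).$$
Choose first $b$ and then $D$ large. By monotone convergence, this exponent can be made at most $\lambda+1$.

By continuity, there is $\tau\in(0,1]$ with $\rho_0(x,x')\le e^{-\tau}$ for $|x|,|x'|\le D$. For a path $x_0,\dots,x_n$, let $n_D$ be the number of $u<n$ with $|x_u|>D$. At least $n-1-2n_D$ transitions have both ends in the ball of radius $D$, so
$$\prod_{u=1}^n\rho_0(x_{u-1},x_u)\le e^{-\tau(n-1)}\big(e^{4n_D}\big)^{\tau/2}.$$
Hölder's inequality on path space gives
$$\|S_{0,n}\|_V\le e^{-\tau(n-1)}\|Q_{0,n}\|_V^{1-\tau/2}\|Q^D_{0,n}\|_V^{\tau/2}.$$
Hence $\lambda_S\le\lambda-\tau/2$.

It remains to prove that $\lambda_z=\lambda$. Decomposing at the first and last regenerations,
$$Q_{0,n}(V)=S_{0,n}(V)+\sum_{1\le p\le t\le n}S_{0,p-1}(g_{p-1}s)\;z_{p,t}\;\nu S_{t,n}(V).$$
Let $\chi=\max\{\lambda_S,\lambda_z\}$. By Lemma 6, uniformly over $0\le p\le t\le n$,
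$$\|S_{p,t}\|_V\le e^{\chi(t-p)+o(n)},\qquad\|g_p\|_\infty\le e^{o(n)},\qquad z_{p,t}\le\frac{z_{0,n}}{z_{0,p}\,z_{t,n}}\le e^{\chi(t-p)+o(n)},$$
where $o(n)/n\to0$ in probability. Therefore $\lambda\le\chi$. Since $\lambda_S<\lambda$, we conclude that $\lambda_z=\lambda$. ∎

*Proof of Lemma 8.* Submultiplicativity follows from the Markov property of the group. Put $\hat\mu_t=L_{0,t}\mu_t$, so that $\hat\mu_t^{\otimes h}(V_h)=hL_{0,t}^h\mu_t(V)$.

Let $0\le\Phi\le V_h$, and expand $\hat\mu_t^{\otimes h}(\Phi)$ over $h$-tuples of particles. Given $\mathcal F_{t-1}$, the tuples with distinct indices contribute at most $\hat\mu_{t-1}^{\otimes h}Q_t^{\otimes h}(\Phi)$ to its mean. The other tuples form a fraction at most $h^2/M$, and on them we bound $\Phi$ by $V_h$. This gives
$$\mathbb E[\hat\mu_t^{\otimes h}(\Phi)\mid\mathcal F_{t-1}]\le\hat\mu_{t-1}^{\otimes h}\Big(Q_t^{\otimes h}(\Phi)+\frac{h^2}M\|f\|_V\|g_{t-1}\|_\infty^hV_h\Big).$$
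Iterating $b$ times, with a rescaling of the test function at each step, yields
$$\Theta_{0,b}\le\|Q_{0,b}^{\otimes h}\|_{V_h}+C_{b,h}\,\bar g_{0,b}^{\,h}/M .$$
Apply $b^{-1}\mathbf E\log$ to both sides. Let $M\to\infty$, using monotone convergence, and then let $b\to\infty$. ∎

*Proof of Lemma 9.* Put $\bar V_t=M\mu_t(V)$. By (3.2), we can choose $b\ge V(0)$ with $f(V)\le V/(4M)+b/M$. Whatever the ancestors are,
$$\mathbb E[\bar V_t\mid\mathcal F_{t-1}]\le M\max_{i\in G_1}f(V)(\zeta^i_{t-1})\le\bar V_{t-1}/4+b .$$
Hence $\sup_t\mathbb E\bar V_t\le C_0$, for a constant $C_0$ which does not depend on $Y$.

By Markov's inequality, each group contributes a member to the pool $(p,j)$ with probability at least $\frac12\min_{\{V\le2C_0\}}s_j>0$. The groups are independent, so Hoeffding's inequality gives the first part of (C1).

Let $O_t$ be the event that some particle of group 1 has mark $0$ at time $t$. Put $c_1=\min_{\{V\le4b\}}s_1^M\in(0,1]$ and $\Psi_t=1+c_1\bar V_t/(2b)$. Then
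$$\mathbb E[\Psi_t\,\mathbb I[O_t]\mid\mathcal F_{t-1}]\le1-c_1\mathbb I[\bar V_{t-1}\le4b]+\frac{c_1}2+\frac{\Psi_{t-1}-1}4 .$$
If $\bar V_{t-1}\le4b$, the right side is at most $(1-c_1/2)\Psi_{t-1}$. Otherwise $\Psi_{t-1}>1+2c_1$, and the right side is at most
$$\frac{1+\Psi_{t-1}}2\le\frac{1+c_1}{1+2c_1}\,\Psi_{t-1}.$$
Iteration gives $\mathbb P(O_{p+1}\cap\dots\cap O_t)\le Ce^{-c(t-p)}$.

A particle of group 1 can have $|\ell_t^i|\le p$ only if all of $O_{p+1},\dots,O_t$ occur. A union bound over the groups proves the second part of (C1). ∎
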